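# K DIRECTIONALLY LIPSCHITZIAN FUNCTIONS BEYOND ASPLUND SPACES: WEAK DINI DERIVATIVE AND TANGENTIAL CHARACTERIZATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correa, Gajardo, and Thibault characterized $K$ directionally Lipschitzian lower semicontinuous functions by a bound on the sequential weak lower Dini derivative, for $K$ a convex weakly compact subset of an Asplund space. We extend this characterization to Banach spaces having a property called (W). They include Asplund spaces, Schur spaces, spaces with a weak Hadamard smooth norm, and $L_1(\mu;Y)$ with $\mu$ finite and $Y$ Asplund. For separable spaces the extension is the best possible: if $K$ is nonempty, closed, bounded, and convex, and $0\notin\operatorname{int}K$, the characterization holds if and only if $K$ is weakly compact and every equivalent norm has a point of weak Hadamard differentiability. Without separability, we find the exact range of validity among spaces not containing $\ell_1$, spaces $C(\Omega)$, and spaces $L_1(\mu)$.

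**Key words.** weak Dini derivative, weak tangent cone, directionally Lipschitzian function, multidirectional mean value inequality, weak Hadamard differentiability

**AMS subject classifications.** Primary, 49J52; Secondary, 46B20, 46G05

## 1. Introduction

Much of the calculus of lower semicontinuous (lsc) functions rests on substitutes for Lipschitz continuity. Two of them are Rockafellar's directionally Lipschitzian property [17] and the compactly epi-Lipschitzian property of Borwein and Strójwas [5]. Treiman [20] recognized the first through a local bound on the lower Dini derivative $d^-f$.

Correa, Gajardo, and Thibault [8] placed both notions in a single scheme depending on a set $K$ of directions. Their main result [8, Theorem 3.9] says that, for $K$ convex and compact, $f$ is $K$ directionally Lipschitzian at $\bar x$ exactly when $\inf_{v\in K}d^-f(x;v+b)$ is bounded above for $(x,f(x),b)$ near $(\bar x,f(\bar x),0)$. We call this equivalence the *Dini test*. In Asplund spaces, the same theorem allows $K$ to be weakly compact and uses the smaller sequential weak derivative $d_w^-f$. We call this the *weak Dini test*.

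Both tests depend on multidirectional mean value inequalities, which originate with Clarke and Ledyaev [6]. The inequality for $d_w^-f$ in Asplund spaces is from [7]. In spaces with a weak Hadamard smooth norm it can be deduced from the subdifferential inequalities of Aussel, Corvellec, and Lassonde [1] and Zhu [21]. This covers $L_1[0,1]$, by a renorming of Borwein and Fitzpatrick [3]. Hamamdjiev, Ivanov, and Zlateva [12] proved a primal inequality in all Banach spaces. Their derivative uses directions lying in the prescribed convex set, so it does not control directions that only converge weakly to a point of that set.

This paper has two aims. The first is to prove the weak Dini test under a condition, property (W), which covers all the spaces just mentioned for $d_w^-f$ and does not require the existence of subgradients. For example, (W) holds in $\ell_1(I)\times\ell_2$ with $I$ uncountable. This space is neither Asplund nor Schur, and on it $(x,y)\mapsto-\|x\|_1$ has no Dini subgradient at any point. The proof also gives a statement, valid in every Banach space, that contains both parts of [8, Theorem 3.9].

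The second aim is a converse. A separable space without (W) carries a continuous function with $d_w^-f\equiv-\infty$ that is not $K$ directionally Lipschitzian, for any prescribed nonempty closed bounded convex $K$ with $0\notin\operatorname{int}K$. Moreover, a nonzero separable space has (W) exactly when each equivalent norm is weak Hadamard differentiable somewhere. For such $K$, the compactness assumptions in the two tests are also necessary. We do not prove that (W) is necessary in every nonseparable space.

Section 2 introduces (W) and proves the mean value inequality. Sections 3 and 4 give the characterizations for functions and sets. Section 5 contains the converse for separable spaces, and section 6 treats three classes of spaces of arbitrary density.

## 2. Preliminaries

Let $X\neq\{0\}$ be a real Banach space. We write $B_X$ and $\overline B_X$ for its open and closed unit balls, $B(x,r)=x+rB_X$, and $d(x,S)$ for the distance from $x$ to $S$. Functions denoted by $f$ are lsc from $X$ into $\mathbb R\cup\{+\infty\}$. As in [8], put
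$$\operatorname*{linf}_{v\in S}\phi(v):=\sup_{\delta>0}\ \inf_{v\in S+\delta B_X}\phi(v).$$

The letter $\mathcal N$ denotes a family of weakly null sequences that contains the zero sequence and is stable under passing to subsequences, multiplying by positive constants, and adding norm null sequences. For $x\in\operatorname{dom}f$, set
$$d^-_{\mathcal N}f(x;v):=\inf_{(w_n)\in\mathcal N,\ t_n\to0^+}\ \liminf_{n\to\infty}t_n^{-1}[f(x+t_n(v+w_n))-f(x)].$$
This is positively homogeneous in $v$. The norm null sequences give $d^-f$, and the family of all weakly null sequences gives $d_w^-f$. For a bounded linear operator $T:E\to X$, let $\mathcal N_T$ consist of the weakly null sequences satisfying
$$\inf_{m\in\mathbb N}\ \limsup_{n\to\infty}d\big(w_n,mT(B_E)\big)=0.$$
We also put
$$\partial_wf(x):=\{x^*\in X^*:\langle x^*,v\rangle\le d_w^-f(x;v)\ \ \forall v\in X\}.$$

A function $\phi$ is *weak Hadamard differentiable* at $x$, with derivative $x^*\in X^*$, if its difference quotients converge to $x^*$ uniformly on weakly compact sets. By the Eberlein–Šmulian theorem, this means that $t_n^{-1}[\phi(x+t_nv_n)-\phi(x)]\to\langle x^*,v\rangle$ whenever $t_n\to0^+$ and $v_n\rightharpoonup v$.

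We use the following theorem of Namioka and Phelps [15] (see also [10, Chapter I]): $E$ is Asplund if and only if every nonempty bounded subset of $E^*$ has nonempty relatively weak\* open subsets of arbitrarily small norm diameter.

**DEFINITION 2.1.** *A pair $(Z,\Gamma)$ is admissible if $Z$ is a nonempty completely metrizable space and $\Gamma:Z\rightrightarrows X$ satisfies the following:*

- *each $\Gamma(z)$ is convex, possibly empty, and disjoint from $B_X$;*
- *each $\Gamma^{-1}(w)=\{z:w\in\Gamma(z)\}$ is open.*

*A point $z$ is $\mathcal N$-singular if there are $z_n\to z$ and $(w_n)\in\mathcal N$ with $w_n\in\Gamma(z_n)$. The space $X$ has property $(\mathrm W_{\mathcal N})$ if every admissible pair has a point that is not $\mathcal N$-singular. When $\mathcal N$ consists of all weakly null sequences, we say singular and property* (W).

Property (W) passes to closed subspaces. Rescaling $\Gamma$ shows that it is invariant under equivalent renorming. The next lemma uses the classical technique of minimal usco mappings (see, e.g., [16]).

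**LEMMA 2.2.** *Let $(Z,\Gamma)$ be admissible, and let $T:E\to X$ be bounded and linear with $E$ Asplund. There are a dense $G_\delta$ set $Z_1\subset Z$ and a map $h:Z_1\to\overline B_{X^*}$ such that $T^*\circ h$ is norm continuous and*
$$\langle h(z),w\rangle\ge1\qquad\forall z\in Z_1,\ w\in\Gamma(z).$$
*Moreover, the points $z_n$ in Definition 2.1 can always be taken in $Z_1$.*

*Proof.* By separation, the set $\{x^*\in\overline B_{X^*}:\langle x^*,w\rangle\ge1\ \forall w\in\Gamma(z)\}$ is nonempty for every $z$. These sets are the sections of a closed subset of $Z\times(\overline B_{X^*},w^*)$, because each $\Gamma^{-1}(w)$ is open. By compactness and Zorn's lemma, this subset contains a minimal closed set $N$ whose sections $N(z)$ are all nonempty.

Let $U\subset Z$ be nonempty and open, and let $\varepsilon>0$. Since $E$ is Asplund, some weak\* open set $O$ meets $N(U)$ and satisfies $\operatorname{diam}T^*(O\cap N(U))<\varepsilon$. By minimality, $N\setminus(U\times O)$ has an empty section. Hence $U'=\{z\in U:N(z)\subset O\}$ is nonempty. It is open by compactness of the dual ball, and $\operatorname{diam}T^*N(U')<\varepsilon$.

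Thus the union $G_k$ of all open sets $U'$ with $\operatorname{diam}T^*N(U')<1/k$ is dense. Take $Z_1=\bigcap_kG_k$ and any selection $h$ of $N$. The last assertion holds because $Z_1$ is dense and $\Gamma^{-1}(w_n)$ is open. $\square$

**PROPOSITION 2.3.**

(a) *Every Banach space $X$ has $(\mathrm W_{\mathcal N_T})$ for every bounded linear $T:E\to X$ with $E$ Asplund.*

(b) *If $X$ has an equivalent norm that is weak Hadamard differentiable off the origin, then $X$ has* (W).

*Proof.* (a) Take $Z_1$ and $h$ from Lemma 2.2. If $z\in Z_1$ were $\mathcal N_T$-singular, with $z_n\in Z_1$, then for all $m$ and $n$
$$1\le\langle h(z_n),w_n\rangle\le\langle h(z),w_n\rangle+m\|T^*h(z_n)-T^*h(z)\|+2d\big(w_n,mT(B_E)\big).$$
Taking the upper limit in $n$ and then the infimum over $m$ gives $1\le0$.

(b) We adapt the constructions of [4, 16]. We may assume that $q=\|\cdot\|^2$ is weak Hadamard differentiable. Suppose that every point of an admissible pair is singular, and fix a complete metric on $Z$. Then $\Gamma(U)\ne\emptyset$ for every nonempty open $U$. Put $R=(1+\inf_{\Gamma(Z)}q)^{1/2}$ and fix $0<\lambda<(R+2)^{-2}$.

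Starting from $U_0=Z$ and $\psi_0=q$, choose $u_k\in\Gamma(U_{k-1})$ with
$$\psi_{k-1}(u_k)<\inf_{\Gamma(U_{k-1})}\psi_{k-1}+\lambda8^{-k}.$$
Then choose a nonempty open set $U_k$ of diameter less than $1/k$ with $\overline U_k\subset U_{k-1}\cap\Gamma^{-1}(u_k)$, and put $\psi_k=\psi_{k-1}+\lambda2^{-k}q(\cdot-u_k)$. Since $u_k\in\Gamma(U_k)$,
$$\psi_k(u_{k+1})<\psi_{k-1}(u_k)+\lambda8^{-k-1}<\psi_{k-1}(u_{k+1})+2\lambda8^{-k}.$$
Hence $\|u_{k+1}-u_k\|<2^{1-k}$. Therefore $\|u_k\|\le R+2$ and $u_k\to u$ with $\|u\|\ge1$.

The functions $\psi_k$ converge uniformly on bounded sets to a convex function $\psi$. It is Lipschitzian on bounded sets and weak Hadamard differentiable, because the terms of the series have summable Lipschitz constants on each ball. Since $\psi(0)<1\le\psi(u)$, we have $\langle\psi'(u),-u\rangle<0$.

The point of $\bigcap_kU_k$ is singular, so there are $z_n\in U_n$ and $w_n\in\Gamma(z_n)$ with $w_n\rightharpoonup0$. For $0<t<1$, the point $(1-t)u_n+tw_n$ belongs to $\Gamma(z_n)$. The value of $\psi$ there is thus at least $\psi_{n-1}(u_n)-\lambda8^{-n}$. Consequently
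$$\psi(u)\le\liminf_n\psi(u+t(w_n-u))=\psi(u)+t\langle\psi'(u),-u\rangle+o(t),$$
a contradiction. $\square$

**REMARK 2.4.** By (a), $X$ has (W) whenever one such family $\mathcal N_T$ contains every weakly null sequence. This applies to the following spaces and to their finite products.

- Asplund spaces, with $T$ the identity, and Schur spaces, with $T=0$.
- Strongly weakly compactly generated spaces [19]. Such a space has a weakly compact subset $Q$ such that, for every $\varepsilon>0$, each weakly compact set lies in some $mQ+\varepsilon B_X$. By [9], every weakly compact set $Q$ lies in $T(B_E)$ for some $T$ with $E$ reflexive.
- The spaces $L_1(\mu;Y)$ with $\mu$ finite and $Y$ Asplund. Here $L_2(\mu;Y)$ is Asplund and weakly null sequences in $L_1(\mu;Y)$ are uniformly integrable [11, Chapter IV]. Truncation shows that the inclusion $T:L_2(\mu;Y)\to L_1(\mu;Y)$ works.

We now prove the mean value inequality. The auxiliary real variable is used as in [1, 12], and Step 1 follows the Baire category method of [10, Chapter I]. Step 2 is what allows weakly convergent directions.

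**THEOREM 2.5.** *Let $C\subset X$ be nonempty, bounded, and convex. Let $a\in\operatorname{dom}f$ and $D=a+[0,1]C$, and assume that $f$ is bounded below on $D+sB_X$ for some $s>0$. Let $\varepsilon>0$, and let $\rho$ be a real number with $\rho<\operatorname*{linf}_{v\in C}f(a+v)-f(a)$.*

(a) *If $X$ has $(\mathrm W_{\mathcal N})$, there is $x$ such that*
$$d(x,D)<\varepsilon,\qquad f(x)<f(a)+\max\{\rho,0\}+\varepsilon,\tag{2.1}$$
*and $d^-_{\mathcal N}f(x;v)\ge\rho$ for all $v\in C$.*

(b) *If $X$ is separable and has* (W), *there are $x$ satisfying (2.1) and $x^*\in\partial_wf(x)$ with $\langle x^*,v\rangle\ge\rho$ for all $v\in C$.*

*Proof.* In case (b), let $\mathcal N$ consist of all weakly null sequences. We may assume $a=0$, $f(0)=0$, and $\varepsilon<s$. Choose $\eta,\delta\in\,]0,\varepsilon/2[$ such that $f>\rho+2\eta$ on $C+\delta B_X$. Give $X\times\mathbb R$ the sum norm and put
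$$M=\{(x,\tau)\in X\times[0,1]:d(x,D)\le\varepsilon\},\qquad F(x,\tau)=f(x)-(\rho+\eta)\tau.$$
The set $M$ is closed and bounded, and $F$ is lsc and bounded below on it. Choose $L>0$ with $\inf_MF+L\delta>\eta$, and put $\psi_0(x,\tau)=L\,d(x,\tau C)$. For $(x,\tau)\in M$, these choices give
$$(F+\psi_0)(x,\tau)<\eta\ \Longrightarrow\ d(x,\tau C)<\delta,\quad\tau<1,\quad\text{and (2.1) holds}.\tag{2.2}$$

Let $\ell=L+1$. Let $\mathcal P$ be the set of continuous functions $\psi:X\times[0,1]\to\mathbb R$ that are convex and $\ell$-Lipschitzian in the first variable and satisfy
$$\psi(x+tv,\tau+t)\le\psi(x,\tau)+\eta t\qquad(x\in X,\ v\in C,\ 0\le\tau\le\tau+t\le1).\tag{2.3}$$
The set $\mathcal P$ is complete for the metric $\sup_{x,\tau}|\psi-\chi|(x,\tau)/(1+\|x\|)$, and convergence in $\mathcal P$ is uniform on bounded sets. Since $\tau C+tv\subset(\tau+t)C$, the function $\psi_0$ belongs to $\mathcal P$ and satisfies (2.3) with $0$ in place of $\eta$.

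If $\psi\in\mathcal P$, $e\in X$, and $\omega$ is continuous and convex on a compact interval $J$, then
$$(x,\tau)\mapsto\min_{\alpha\in J}[\psi(x-\alpha e,\tau)+\omega(\alpha)]\quad\text{belongs to }\mathcal P.\tag{2.4}$$

*Step 1: a space of perturbations.* Let $Z_0$ be the set of $\psi\in\mathcal P$ for which every minimizing sequence of $F+\psi$ on $M$ converges. It is the intersection over $k$ of the open sets
$$\Big\{\psi:\operatorname{diam}\{m\in M:(F+\psi)(m)<\inf_M(F+\psi)+\gamma\}<1/k\ \text{ for some }\gamma>0\Big\}.$$

To see that $Z_0$ is dense, take $\psi\in\mathcal P$ and $0<\lambda<1$. The function $\psi_\lambda=(1-\lambda)\psi+\lambda\psi_0$ is $(\ell-\lambda)$-Lipschitzian in $x$ and satisfies (2.3) with $(1-\lambda)\eta$. For $\theta>0$, Ekeland's principle gives $m_0\in M$ minimizing $F+\psi_\lambda+\theta\|\cdot-m_0\|$ on $M$. When $\theta$ is small enough relative to $\lambda$, the function $\psi_\lambda+2\theta\|\cdot-m_0\|$ belongs to $\mathcal P$, and hence to $Z_0$. It tends to $\psi$ as $\lambda,\theta\to0$.

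For $\psi\in Z_0$, let $(x_\psi,\tau_\psi)$ be the unique minimizer. It depends continuously on $\psi$, by the definition of $Z_0$. Put
$$p_\psi(u)=\inf_{h>0}h^{-1}[\psi(x_\psi+hu,\tau_\psi)-\psi(x_\psi,\tau_\psi)].$$
This directional derivative is sublinear and $\ell$-Lipschitzian in $u$. For fixed $u$, it is upper semicontinuous in $\psi\in Z_0$.

For $e\in X$ and $k\in\mathbb N$, the set $H_{e,k}=\{\psi\in Z_0:p_\psi(e)+p_\psi(-e)<1/k\}$ is therefore open in $Z_0$. It is also dense. Indeed, given $\psi\in\mathcal P$, put
$$\tilde\psi(x,\tau)=\min_{\alpha\in\mathbb R}[\psi(x-\alpha e,\tau)+\alpha^2/\lambda].$$
The minimum is attained with $|\alpha|\le\lambda\ell\|e\|$. Thus $\tilde\psi\in\mathcal P$ by (2.4), and $\tilde\psi\to\psi$ as $\lambda\to0^+$. Moreover,
$$\tilde\psi(x+he,\tau)+\tilde\psi(x-he,\tau)-2\tilde\psi(x,\tau)\le2h^2/\lambda.$$
Fixing $0<h<\lambda/(2k)$ shows that every element of $Z_0$ close enough to $\tilde\psi$ lies in $H_{e,k}$.

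Let $\mathcal O=\{\psi\in\mathcal P:\sup_M|\psi-\psi_0|<\eta/2\}$. In case (a), put $Z=\mathcal O\cap Z_0$. In case (b), intersect this set also with all $H_{e,k}$, with $e$ ranging over a countable dense subset of $X$. In both cases $Z$ is a dense $G_\delta$ subset of the nonempty open set $\mathcal O$, so it is completely metrizable. In case (b), $p_\psi$ is linear for every $\psi\in Z$. Comparison with $(0,0)$ shows that $(x_\psi,\tau_\psi)$ satisfies the hypothesis of (2.2) for every $\psi\in Z$.

*Step 2: weakly null perturbations.* The sets
$$\Gamma(\psi)=\{w\in X:p_\psi(-w)<-\ell\}$$
make $(Z,\Gamma)$ admissible. Fix $\psi\in Z$ that is not $\mathcal N$-singular. Write $(x,\tau)$ for its minimizer and $\nu=(F+\psi)(x,\tau)$. We claim that
$$\liminf_nt_n^{-1}[F(x_n,\tau_n)+\psi(x_n-t_nw_n,\tau_n)-\nu]\ge0\tag{2.5}$$
whenever $t_n\to0^+$, $(w_n)\in\mathcal N$, and $(x_n,\tau_n)\in M$.

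Otherwise, after passing to a subsequence, the bracket is at most $-2ct_n$ for some $c>0$. Define
$$\varphi_n(y,\sigma)=\min_{0\le\alpha\le t_n}[\psi(y-\alpha w_n,\sigma)+c\alpha].$$
Then $\varphi_n\in\mathcal P$ and $0\le\psi-\varphi_n\le\ell t_n\|w_n\|$. Hence $\varphi_n\to\psi$, and we may assume $\varphi_n\in\mathcal O$. Taking $\alpha=t_n$ at the point $(x_n,\tau_n)$ gives
$$\inf_M(F+\varphi_n)\le\nu-ct_n.\tag{2.6}$$

Choose $h_n>0$ with $\ell h_n\|w_n\|\le ct_n/2$. Suppose that $(y,\sigma)\in M$ satisfies
$$(F+\varphi_n)(y,\sigma)<\nu-ct_n/2,\tag{2.7}$$
and let $\alpha$ attain the minimum defining $\varphi_n(y,\sigma)$. The left side of (2.7) is at least $\nu-\ell\alpha\|w_n\|$, so $\alpha>h_n$. Using $\alpha-h_n$ in the definition of $\varphi_n(y-h_nw_n,\sigma)$, we obtain
$$\varphi_n(y-h_nw_n,\sigma)\le\varphi_n(y,\sigma)-ch_n.\tag{2.8}$$

By density, choose $\chi_n\in Z$ at distance less than $1/n$ from $\varphi_n$, with
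$$|\chi_n-\varphi_n|<\tfrac c8\min\{t_n,h_n\}\quad\text{on }M\cup\big(M-(h_nw_n,0)\big).$$
By (2.6), the minimizer of $F+\chi_n$ satisfies (2.7). Then (2.8) gives $p_{\chi_n}(-w_n)<-c/2$, that is, $(2\ell/c)w_n\in\Gamma(\chi_n)$. Since $\chi_n\to\psi$, the point $\psi$ is $\mathcal N$-singular. This contradiction proves (2.5).

*Step 3: conclusion.* Let $v\in C$, $t_n\to0^+$, and $(w_n)\in\mathcal N$. Put $x_n=x+t_n(v+w_n)$ and $\tau_n=\tau+t_n$. By (2.2), $(x_n,\tau_n)\in M$ for large $n$. By (2.3), the bracket in (2.5) is at most $f(x_n)-f(x)-\rho t_n$. This proves (a).

In case (b), put $x^*=-p_\psi$. Applying (2.5) with arbitrary $v\in X$, the same formula for $x_n$, and $\tau_n=\tau$ gives $d_w^-f(x;v)+p_\psi(v)\ge0$. Thus $x^*\in\partial_wf(x)$. For $v\in C$ and small $t>0$, minimality and (2.3) yield
$$\psi(x,\tau)+(\rho+\eta)t\le\psi(x,\tau+t)\le\psi(x-tv,\tau)+\eta t.$$
Hence $\langle x^*,v\rangle=p_\psi(-v)\ge\rho$. $\square$

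## 3. Directional characterizations

From now on $K\subset X$ is nonempty and bounded, and $\kappa=\sup_{v\in K}\|v\|$. For $\bar x\in\operatorname{dom}f$, let
$$B_f(\bar x,r)=\{x\in B(\bar x,r):|f(x)-f(\bar x)|<r\}.$$

**DEFINITION 3.1** (see [8]). *The function $f$ is $K$ directionally Lipschitzian at $\bar x$ if the following holds for some $\beta\in\mathbb R$.*

$(L_\beta)$ *There is $r>0$ such that, for all $x\in B_f(\bar x,r)$, $t\in\,]0,r]$, and $b\in rB_X$,*
$$\operatorname*{linf}_{v\in K}t^{-1}[f(x+tv+tb)-f(x)]\le\beta.$$

We compare this with two infinitesimal conditions.

$(D_\beta)$ There is $r>0$ such that $\inf_{v\in K}d^-_{\mathcal N}f(x;v+b)\le\beta$ for all $x\in B_f(\bar x,r)$ and $b\in rB_X$.

$(S_\beta)$ There is $r>0$ such that $\inf_{v\in K}\langle x^*,v\rangle+r\|x^*\|\le\beta$ for all $x\in B_f(\bar x,r)$ and $x^*\in\partial_wf(x)$.

The necessity of $(D_\beta)$ is proved as in [8, Propositions 3.3 and 3.4].

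**PROPOSITION 3.2.** *Assume that every sequence in $K$ has a subsequence $(k_n)$ such that $(k_n-k)\in\mathcal N$ for some $k\in K$. Then $(L_\beta)$ implies $(D_\beta)$.*

*Proof.* Fix $r$, $x$, and $b$ as in $(L_\beta)$, and let $t_n=r/n$. There are $k_n\in K$ and $u_n\in n^{-1}B_X$ with
$$t_n^{-1}[f(x+t_n(k_n+u_n+b))-f(x)]<\beta+1/n.$$
Along a subsequence, $(k_n-k+u_n)\in\mathcal N$ for some $k\in K$. Hence $d^-_{\mathcal N}f(x;k+b)\le\beta$. $\square$

The converse needs no compactness.

**PROPOSITION 3.3.** *Let $K$ be convex. If $X$ has $(\mathrm W_{\mathcal N})$, then $(D_\beta)$ implies $(L_\beta)$. If $X$ is separable and has* (W), *then $(S_\beta)$ implies $(L_\beta)$.*

*Proof.* Let $r$ be given by the hypothesis. Choose $s\in\,]0,r/2[$ with $f>f(\bar x)-r$ on $B(\bar x,2s)$. Then choose $r'>0$ with
$$r'(1+r'+\kappa)\le s,\qquad r'(2+|\beta|)\le s.$$
Suppose that $(L_\beta)$ fails. There are $a\in B_f(\bar x,r')$, $t\in\,]0,r']$, $b\in r'B_X$, and $\beta'\in\,]\beta,\beta+1[$ such that
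$$t\beta'<\operatorname*{linf}_{v\in K}f(a+tv+tb)-f(a).$$
Apply Theorem 2.5 with $C=t(K+b)$, $\rho=t\beta'$, and $\varepsilon=s$. This is allowed because $D\subset B(\bar x,s)$. The resulting point $x$ lies in $B(\bar x,2s)$ and satisfies
$$f(\bar x)-r<f(x)<f(\bar x)+r'+r'(|\beta|+1)+s<f(\bar x)+r.$$
Thus $x\in B_f(\bar x,r)$.

In the first case, homogeneity gives $d^-_{\mathcal N}f(x;v+b)\ge\beta'$ for all $v\in K$, contrary to $(D_\beta)$. In the second, some $x^*\in\partial_wf(x)$ satisfies $\langle x^*,v+b\rangle\ge\beta'$ for all $v\in K$, contrary to $(S_\beta)$. $\square$

Together these propositions give the characterization.

**THEOREM 3.4.** *Let $K$ be convex and weakly compact, let $\bar x\in\operatorname{dom}f$, and let $\beta\in\mathbb R$.*

(a) *If $X$ has* (W), *then $(L_\beta)$ holds if and only if there is $r>0$ such that*
$$\sup_{b\in rB_X}\inf_{v\in K}d_w^-f(x;v+b)\le\beta\qquad\forall x\in B_f(\bar x,r).\tag{3.1}$$
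*If $X$ is also separable, these conditions are equivalent to $(S_\beta)$.*

(b) *Let $X$ be arbitrary. Suppose that $K\subset K_0+T(B_E)$, where $K_0$ is compact, $E$ is Asplund, and $T:E\to X$ is bounded and linear. Then $(L_\beta)$ is equivalent to $(D_\beta)$ with $\mathcal N=\mathcal N_T$.*

*Proof.* (a) Proposition 3.2 applies by the Eberlein–Šmulian theorem. Condition (3.1) implies $(S_\beta)$ by the definition of $\partial_wf$. Proposition 3.3 gives the converses.

(b) Any sequence in $K$ has a subsequence $k_n=c_n+Tu_n$, with $c_n\in K_0$ and $u_n\in B_E$, such that $c_n\to c$ and $k_n\rightharpoonup k\in K$. By Mazur's theorem, $k-c\in\overline{T(B_E)}$. Hence $d(k_n-k,2T(B_E))\to0$. Now apply Propositions 2.3(a), 3.2, and 3.3. $\square$

An operator as in (b) always exists, by the result of [9] recalled in Remark 2.4. Taking $T=0$ gives [8, Theorem 3.9(a)]. Taking a large multiple of the identity of an Asplund space gives [8, Theorem 3.9(b)].

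**COROLLARY 3.5.** *Let $X$ have* (W). *Then $f$ is directionally Lipschitzian (resp., compactly epi-Lipschitzian) at $\bar x$ if and only if (3.1) holds for some $r>0$, some $\beta\in\mathbb R$, and some singleton (resp., compact set) $K$.*

*Proof.* These properties are Definition 3.1 for the indicated sets $K$ [8, Remark 3.2]. Both $(L_\beta)$ and (3.1) persist when a compact set is replaced by its closed convex hull, which is compact. Apply Theorem 3.4(a). $\square$

## 4. Tangential characterizations

A closed set $S$ is called $K$ directionally Lipschitzian at a point when its indicator function $\Psi_S$ is. The Bouligand cone $T_B(S;x)$ consists of the norm limits of sequences $v_n$ with $x+t_nv_n\in S$ for some $t_n\to0^+$. Weak limits give $T_B^w(S;x)$. The indicator functions of these cones are $d^-\Psi_S(x;\cdot)$ and $d_w^-\Psi_S(x;\cdot)$.

**THEOREM 4.1.** *Let $X$ have* (W), *and let $K$ be convex and weakly compact. A closed set $S$ is $K$ directionally Lipschitzian at $\bar x\in S$ if and only if, for some $r>0$,*
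$$rB_X\subset T_B^w(S;x)-K\qquad\forall x\in S\cap B(\bar x,r).$$

*Proof.* Apply Theorem 3.4(a) to $\Psi_S$. $\square$

The next construction shows why compactness is required.

**PROPOSITION 4.2.** *Let $K$ be a closed bounded convex subset of any Banach space. If $K$ is not compact (resp., not weakly compact), there is a closed set $S\ni0$ that is $K$ directionally Lipschitzian at all its points and satisfies $T_B(S;0)=\{0\}$ (resp., $T_B^w(S;0)=\{0\}$).*

*Proof.* We will choose $k_n\in K$ and $q\in\,]0,1[$. Put $n(t)=1$ for $t>q^2$, and $n(t)=n$ for $q^{n+1}<t\le q^n$, $n\ge2$. Define
$$\gamma(t)=\int_0^tk_{n(s)}\,ds,\qquad Y_0=\{0\},\qquad Y_n=\operatorname{span}\{k_1,\dots,k_n\},\qquad Y=\overline{\textstyle\bigcup_nY_n}.$$
We arrange that, for some $r>0$:

(i) $\|\gamma(t)\|\ge2rt$ for all $t\ge0$;

(ii) no sequence $\gamma(t_j)/t_j+b_j$, with $t_j\to0^+$ and $\|b_j\|\le r$, converges in norm (resp., weakly).

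Any weak limit $y$ of a sequence as in (ii) satisfies $d(y,Y)\le r$.

If $K$ is not compact, it is not totally bounded. So there are $\theta>0$ and $k_n\in K$ with $d(k_n,Y_{n-1})>\theta$. For $0\le\alpha\le1$,
$$d\big((1-\alpha)k_n+\alpha k_{n+1},Y_{n-1}\big)\ge\max\{\alpha\theta,(1-\alpha)\theta-\alpha\kappa\}\ge\theta':=\frac{\theta^2}{2\theta+\kappa}.$$
The point $\gamma(t)/t$ lies within $2\kappa q$ of such a convex combination with $n=n(t)$. Take $q=\theta'/(4\kappa)$ and $r=\theta'/6$. Then $d(\gamma(t)/t,Y_{n(t)-1})\ge3r$, which gives (i). A norm limit in (ii) would be at distance at least $2r$ from every $Y_m$, which is impossible.

If $K$ is not weakly compact, we use James's construction [13]. Take $z^{**}\notin X$ in the weak\* closure of $K$ in $X^{**}$, and $0<\theta<d(z^{**},X)$. Choose inductively $x_m^*\in\overline B_{X^*}$ vanishing on $Y_{m-1}$ with $\langle z^{**},x_m^*\rangle>\theta$, and then $k_m\in K$ with $\langle x_i^*,k_m\rangle>\theta$ for $i\le m$. Put $q=1/2$ and $r=\theta/3$. We have $\langle x_m^*,\gamma(t)\rangle\ge\theta t$ whenever $n(t)\ge m$, which gives (i). A weak limit $y$ in (ii) would satisfy $\langle x_m^*,y\rangle\ge2r$ for every $m$. This is impossible, because $x_m^*\to0$ pointwise on $Y$ and $d(y,Y)\le r$.

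In either case, let
$$S=\bigcup_{t\ge0}\big(\gamma(t)+rt\overline B_X\big).$$
A point $x$ in the ball indexed by $t$ satisfies $rt\le\|x\|\le(\kappa+r)t$. Since $\gamma$ is continuous, $S$ is closed. For such a point and $\tau>0$, the vector $v=\tau^{-1}[\gamma(t+\tau)-\gamma(t)]$ belongs to $K$, and $x+\tau(v+b)\in S$ for all $b\in rB_X$. Hence $S$ is $K$ directionally Lipschitzian at every point.

Finally, suppose that $v_j$ converges in norm (resp., weakly) to $v\neq0$ and that $s_jv_j=\gamma(t_j)+t_jb_j$, with $s_j\to0^+$ and $\|b_j\|\le r$. The norm estimates above show that a subsequence of $t_j/s_j$ has a finite positive limit. Dividing $v_j$ by $t_j/s_j$ contradicts (ii). $\square$

## 5. The separable case

Call a norm $p$ *$w$-rough* if, for every $x\in X$, there are $t_n\to0^+$ and $w_n\rightharpoonup0$ such that
$$p(x+t_nw_n)\ge p(x)+t_n.\tag{5.1}$$
This is a weakly sequential counterpart of the rough norms of Leach and Whitfield [14]. Such a norm is nowhere weak Hadamard differentiable.

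If $p$ is $w$-rough, take $v\in X$, $\lambda>0$, and $s_n=t_n/\lambda$. Then $p(x+s_n(v+\lambda w_n))-p(x)\ge s_n(\lambda-p(v))$. Letting $\lambda\to\infty$ gives
$$d_w^-(-p)(x;v)=-\infty\qquad\forall x,v\in X.\tag{5.2}$$

The next two statements hold in every Banach space.

**PROPOSITION 5.1.** *Suppose that $X$ has a $w$-rough equivalent norm. Let $K$ be closed, bounded, and convex, with $0\notin\operatorname{int}K$. There is a continuous $f:X\to\mathbb R$ with $d_w^-f\equiv-\infty$ that is not $K$ directionally Lipschitzian at $0$.*

*Proof.* Choose $y_j\notin K$ with $y_j\to0$. Separation gives unit functionals $x_j^*$ with $\inf_{v\in K}\langle x_j^*,v\rangle\ge-\|y_j\|$. Fix $e\in X$ and $e^*\in X^*$ with $\langle e^*,e\rangle=1$, and put $a_j=2^{-j}e$.

Let $\theta_j:\mathbb R\to[0,1]$ be smooth, equal to $1$ near $2^{-j}$, and supported in $[\frac342^{-j},\frac542^{-j}]$. These intervals are disjoint. Define
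$$g(x)=\sum_{j\ge1}4^{-j}\theta_j(\langle e^*,x\rangle)\sin\big(j4^j\langle x_j^*,x-a_j\rangle\big).$$
The sum is locally finite off $\ker e^*$, and $|g(x)|\le2\langle e^*,x\rangle^2$. Thus $g$ is Fréchet differentiable everywhere, and $g'(a_j)=jx_j^*$.

Let $p\le\ell\|\cdot\|$ be the $w$-rough norm, and put $f=g-p$. By (5.2) and the differentiability of $g$, we have $d_w^-f\equiv-\infty$.

Suppose that $(L_\beta)$ holds at $0$ with radius $r$. For large $j$ we may apply it at $x=a_j$ and let $t\to0^+$. This gives
$$j\inf_{v\in K}\langle x_j^*,v+b\rangle\le\beta+\ell(\kappa+r)\qquad\forall b\in rB_X.$$
Hence $j(r-\|y_j\|)\le\beta+\ell(\kappa+r)$ for all large $j$, which is absurd. $\square$

**LEMMA 5.2.** *Let $A\subset X^*$ be nonempty and bounded, and put $\sigma(x)=\sup_{x^*\in A}\langle x^*,x\rangle$. Suppose that for every $x$ there are $x_n^*\in A$ and $w_n\rightharpoonup0$ with*
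$$\langle x_n^*,x\rangle\to\sigma(x),\qquad\inf_n\langle x_n^*,w_n\rangle>0.$$
*Then $p(x)=\|x\|+\sigma(x)+\sigma(-x)$ is a $w$-rough equivalent norm.*

*Proof.* The function $\sigma(x)+\sigma(-x)$ is a continuous seminorm, so $p$ is an equivalent norm. Fix $x$ and rescale $(w_n)$ so that $\langle x_n^*,w_n\rangle\ge3$. With $t_n=\sigma(x)-\langle x_n^*,x\rangle+1/n$, we have $\sigma(x+t_nw_n)\ge\sigma(x)+2t_n$. The continuous convex function $p-\sigma$ has a subgradient $y^*$ at $x$, and $\langle y^*,w_n\rangle\ge-1$ for large $n$. Adding the two estimates gives (5.1). $\square$

The main step of the converse is the next proposition. Failure of (W) provides singular points in a space $Z$ that need not be compact, so a maximizing sequence may approach none of them. We therefore work in $Z\times Z$, on a subset built to force convergence in at least one coordinate.

**PROPOSITION 5.3.** *A separable Banach space without* (W) *has a $w$-rough equivalent norm.*

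*Proof.* Take an admissible pair all of whose points are singular. Apply Lemma 2.2 with an operator $T:\ell_2\to X$ having dense range. The map $h$ is then weak\* continuous. Rename $Z_1$ as $Z$ and give it a compatible complete metric. We have
$$\forall z\in Z\quad\exists\,z_n\to z,\ w_n\rightharpoonup0\quad\text{such that}\quad\langle h(z_n),w_n\rangle\ge1.\tag{5.3}$$

Fix a metric for the compact space $(\overline B_{X^*},w^*)$. Call a nonempty open set $U\subset Z$ *$k$-small* if $h(U)$ has diameter at most $1/k$ in this metric. By compactness, every nonempty open subset of $Z$ is a finite union of $k$-small sets.

A *cell* is a quadruple $(U,a,V,b)$, where $U,V\subset Z$ are open, $a\in U$, and $b\in V$. Its *cross* is
$$(U\times\{b\})\cup(\{a\}\times V).$$
We build a finitely branching tree of cells. Its root, at level $0$, is $c_0=(Z,a_0,Z,a_0)$ for some $a_0\in Z$.

Given a cell $(U,a,V,b)$ at level $k-1$, write $U=\bigcup_iU_i$ and $V=\bigcup_jV_j$ as finite unions of $k$-small sets, and pick $a_i\in U_i$ and $b_j\in V_j$. Choose $k$-small sets $U'\ni a$ and $V'\ni b$, of diameter at most $1/k$ in $Z$, with $\overline{U'}\subset U$ and $\overline{V'}\subset V$. The children of the cell are
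$$(U',a,V_j,b_j)\quad\text{(first kind)},\qquad(U_i,a_i,V',b)\quad\text{(second kind)}.$$
The crosses of the children cover the cross of their parent.

For a cell $c=(U,a,V,b)$ of the tree, let $R(c)$ be the union of the crosses of $c$ and all its descendants. Then $R(c)\subset U\times V$, and $R(c)$ is the finite union of the sets $R(c')$ over the children $c'$ of $c$. We verify the hypothesis of Lemma 5.2 for
$$A=\{h(z)+h(z'):(z,z')\in R(c_0)\}.$$

Fix $x\in X$ and put $g(z,z')=\langle h(z)+h(z'),x\rangle$. Since the unions are finite, there is a branch $c_k=(U^k,a^k,V^k,b^k)$ such that $\sup_{R(c_k)}g=\sigma(x)$ for every $k$. Evaluation at $x$ is uniformly continuous on the weak\* compact ball, and $U^k,V^k$ are $k$-small. Therefore
$$\sup_{U^k\times V^k}|g-\sigma(x)|\longrightarrow0.\tag{5.4}$$

One of the two kinds of children occurs infinitely often along the branch. By symmetry, assume it is the first. The sets $U^k$ then decrease, their diameters tend to zero, and $\overline{U^k}\subset U^{k-1}$ infinitely often. By completeness, some point $z$ belongs to every $U^k$.

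Take $(z_n)$ and $(w_n)$ from (5.3) for this point. Choose $n_1<n_2<\cdots$ with
$$z_{n_k}\in U^k,\qquad|\langle h(b^k),w_{n_k}\rangle|\le1/2.$$
The pair $(z_{n_k},b^k)$ lies in the cross of $c_k$, so $x_k^*=h(z_{n_k})+h(b^k)$ belongs to $A$. By (5.4), $\langle x_k^*,x\rangle\to\sigma(x)$. Also $\langle x_k^*,w_{n_k}\rangle\ge1/2$. Lemma 5.2 completes the proof. $\square$

**THEOREM 5.4.** *For a separable Banach space $X\neq\{0\}$, the following are equivalent:*

(a) *$X$ has* (W).

(b) *For every lsc $f$, the points where $\partial_wf$ is nonempty are dense in $\operatorname{dom}f$.*

(c) *Every continuous convex function on $X$ is weak Hadamard differentiable on a dense set.*

(d) *Every equivalent norm is weak Hadamard differentiable at some point.*

(e) *The conclusion of Theorem 2.5(a) holds with $d_w^-f$ for all data satisfying the opening assumptions of that theorem.*

(f) *$X$ has no $w$-rough equivalent norm.*

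*Proof.* For (a)$\Rightarrow$(b), apply Theorem 2.5(b) with $C=\{0\}$ and $\rho=-1$.

For (b)$\Rightarrow$(c), let $\phi$ be continuous and convex, let $x^*\in\partial_w(-\phi)(x)$, and let $y^*$ be a convex subgradient of $\phi$ at $x$. If $t_n\to0^+$ and $v_n\rightharpoonup v$, the lower and upper limits of $t_n^{-1}[\phi(x+t_nv_n)-\phi(x)]$ lie between $\langle y^*,v\rangle$ and $-\langle x^*,v\rangle$. Since $v$ is arbitrary, $y^*=-x^*$, and $\phi$ is weak Hadamard differentiable at $x$.

The implications (c)$\Rightarrow$(d)$\Rightarrow$(f) are immediate. Theorem 2.5 gives (a)$\Rightarrow$(e), and (5.2) gives (e)$\Rightarrow$(f). Finally, (f)$\Rightarrow$(a) is Proposition 5.3. $\square$

Say that the Dini test (resp., weak Dini test) is *valid for $(X,K)$* if, for every lsc $f$ and every $\bar x\in\operatorname{dom}f$, the $K$ directionally Lipschitzian property is equivalent to $(D_\beta)$ holding for some $\beta$ with $d^-f$ (resp., $d_w^-f$). If $0\in\operatorname{int}K$, both conditions hold for every $f$, as one sees by taking $v=-b$. The next theorem covers the remaining closed bounded convex sets.

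**THEOREM 5.5.** *Let $K$ be nonempty, closed, bounded, and convex, with $0\notin\operatorname{int}K$.*

(a) *In any Banach space $X$, the Dini test is valid for $(X,K)$ if and only if $K$ is compact.*

(b) *If $X$ is separable, the weak Dini test is valid for $(X,K)$ if and only if $K$ is weakly compact and every equivalent norm on $X$ has a point of weak Hadamard differentiability.*

*Proof.* Sufficiency follows from Theorems 3.4 and 5.4.

If $K$ is not compact (resp., not weakly compact), take $S$ from Proposition 4.2. Condition $(D_\beta)$ for $\Psi_S$ at $0$ would give $rB_X\subset-K$, which is excluded. So the test fails.

If $X$ is separable and some equivalent norm is nowhere weak Hadamard differentiable, Theorem 5.4 provides a $w$-rough equivalent norm. The weak Dini test then fails by Proposition 5.1. $\square$

## 6. Some spaces of arbitrary density

In three classes of spaces, $w$-rough norms can be found without separability. Part (a) below is in the spirit of the work of Borwein and Fabian [2] comparing weak Hadamard and Fréchet differentiability. For part (c), recall Kakutani's representation of abstract $L$-spaces: every $L_1(\mu)$ is isometric to
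$$\ell_1(I)\oplus_1\Big(\bigoplus_{j\in J}L_1(\mu_j)\Big)_{\ell_1},\tag{6.1}$$
where the $\mu_j$ are atomless probability measures.

**PROPOSITION 6.1.** *Let $K$ be as in Theorem 5.5. In each case below, the weak Dini test is valid for $(X,K)$ if and only if $K$ is weakly compact and the indicated condition holds. That condition is also equivalent to* (W).

(a) *If $X$ contains no isomorphic copy of $\ell_1$, the condition is that $X$ is Asplund.*

(b) *If $X=C(\Omega)$ with $\Omega$ compact Hausdorff, the condition is that $\Omega$ is scattered.*

(c) *If $X$ is the space (6.1), the condition is that $J$ is at most countable.*

*Proof.* Each condition implies (W), by Remark 2.4. For (b), use that $C(\Omega)$ is Asplund when $\Omega$ is scattered [15]. For (c), a countable sum of the $L_1(\mu_j)$ is an $L_1$ space over a finite measure.

It remains to find a $w$-rough equivalent norm when the condition fails. Such a norm excludes (W), by (5.2) and Theorem 2.5. The other assertions then follow from Theorem 3.4 and Propositions 4.2 and 5.1.

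(a) There are $\varepsilon>0$ and a nonempty bounded set $A\subset X^*$ whose nonempty relatively weak\* open subsets all have diameter greater than $\varepsilon$. No such subset is covered by finitely many closed balls of radius $\varepsilon/2$. Otherwise, removing all but one ball of a minimal cover would leave a nonempty relatively open set of diameter at most $\varepsilon$.

Given $x$, we can therefore choose $x_n^*\in A$ with $\langle x_n^*,x\rangle>\sigma(x)-1/n$ and with mutual distances greater than $\varepsilon/2$. Choose a separable subspace $Y$ on which their restrictions still have mutual distances greater than $\varepsilon/2$. Pass to a subsequence converging pointwise on $Y$. Then $y_n^*=x_{2n}^*-x_{2n+1}^*$ tends to zero on $Y$, and there are $u_n\in B_Y$ with $\langle y_n^*,u_n\rangle>\varepsilon/2$.

By Rosenthal's theorem [18], every bounded sequence in $X$ has a weakly Cauchy subsequence. Choose such a subsequence $(u_{n_k})$ with $|\langle y_{n_k}^*,u_{n_{k-1}}\rangle|<\varepsilon/4$. Then $w_k=u_{n_k}-u_{n_{k-1}}$ is weakly null. For each $k$, one of the numbers $\langle x_{2n_k}^*,w_k\rangle$ and $\langle x_{2n_k+1}^*,-w_k\rangle$ exceeds $\varepsilon/8$. Lemma 5.2 applies.

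(b) Let $P\subset\Omega$ be nonempty, closed, and without isolated points. Let $A$ be the set of evaluations at points of $P$. Given $x\in C(\Omega)$, choose distinct $\omega_n\in P$ with $x(\omega_n)\to\max_Px$. Since $\Omega$ is regular and Hausdorff, a subsequence of these points has pairwise disjoint open neighborhoods. Take continuous $w_n:\Omega\to[0,1]$ vanishing outside these neighborhoods, with $w_n(\omega_n)=1$. The sequence is bounded and pointwise null, hence weakly null. Lemma 5.2 applies again.

(c) If $J$ is uncountable, every $x$ has a zero component in some $L_1(\mu_j)$. A Rademacher sequence $(w_n)$ in that summand is weakly null and satisfies $\|x+tw_n\|=\|x\|+t$ for $t>0$. Thus the given norm is $w$-rough. $\square$

**REMARK 6.2.** The weak Dini test fails in $C[0,1]$ and $\ell_\infty$, even for $K=\{0\}$. It also fails in $C[0,1]^*$, which has the form (6.1) with $J$ uncountable. However, every separable closed subspace of $C[0,1]^*$ lies in a countable subsum and so has (W). The validity of the test is therefore not determined by separable subspaces.

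## 7. Conclusions

The Asplund assumption in [8, Theorem 3.9(b)] can be replaced by property (W), with the same bound $\beta$ on both sides of the equivalence. For nonempty closed bounded convex $K$ with $0\notin\operatorname{int}K$, weak compactness of $K$ is necessary in every Banach space. For such $K$, property (W) is necessary in separable spaces and in the three classes of section 6. Whether it is necessary in all nonseparable spaces is left open.
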